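\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb, amsmath, amsfonts}
\usepackage[english]{babel}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\cov}{\mathsf{cov}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\I}{\mathbb{I}}

\title{\vspace{-30pt}\large\textbf{A short proof of the invariance principle for empirical processes\\ of associated, pairwise stochastically increasing sequences}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take a strictly stationary associated sequence with uniform marginals, in which each variable is stochastically increasing in every other one and the covariances are $\mathcal{O}(k^{-\alpha})$. V.\,Demichev proved that its empirical process has a Gaussian limit in $D([0,1])$ if $\alpha>(5+\sqrt{17})/4$. We give an elementary proof, which works for every $\alpha>2$. The increments of the process are truncated at~$1$ and compared with sums of independent variables, so no Rosenthal-type inequality for dependent variables is needed.
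\end{abstract}

\textbf{Introduction}

For associated random variables, the distance from independence is controlled by covariances (see \cite{N1984}, \cite{BS2007}). One therefore expects the empirical process of a stationary associated sequence with uniform marginals to converge whenever the covariances are $\mathcal{O}(k^{-\alpha})$ with $\alpha$ large enough. Yu \cite{Y1993} proved such a theorem in the Skorokhod space. Shao and Yu \cite{SY1996} lowered the required exponent, and Louhichi \cite{L2000} brought it down to $\alpha>4$. Demichev \cite{D2015a} reached $\alpha>(5+\sqrt{17})/4\approx2.28$ under the additional assumption that the variables are pairwise stochastically increasing. We keep this assumption and prove his theorem for all $\alpha>2$.

The proof in \cite{D2015a} rests on a Rosenthal-type inequality for dependent sums, obtained by adapting the proof of \cite[Lemma 1]{D2015b} (cf. \cite[Theorem 4.2]{SY1996}), and on a central limit theorem from \cite{D2014}. The resulting bound for the $p$-th moment of an increment contains the term $n^{p/2-\alpha}$, so $p$ must be neither too small nor too large. We avoid both tools by observing that tightness involves only increments truncated at $1$. A truncated moment is comparable to the mean of a mixture of complex exponentials. Newman's inequality for characteristic functions then reduces it to the independent case, with an error whose order does not depend on $p$. The same inequality gives the finite-dimensional convergence. The only limit theorems we quote are Lindeberg's theorem and the usual criteria for weak convergence.

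The individual tools are known, and we prove them for completeness. Inequality (\ref{ind}) is due to Matu{\l}a \cite{M2004}. Lemma 1 and its use in the central limit theorem are due to Newman \cite{N1980}, \cite{N1984}. Alternating blocks go back to Bernstein and were applied to exponential inequalities under association in \cite{IR1999}. Truncated distances occur in classical tightness criteria \cite[Chapter 3]{EK1986}, and Rio \cite[Chapter 7]{R2017} treats strongly mixing empirical processes with tail bounds in place of high moments. The dyadic chaining is standard and is also used in \cite{D2015a}. Our contribution is Lemma 2, together with the shorter route to the theorem that it provides.

\textbf{Invariance principle}

A sequence $\mathsf{X}=\{X_k,\ k\in\mathbb{Z}\}$ is \emph{associated} \cite{EPW1967} if any two bounded coordinate-wise nondecreasing functions of finitely many of its terms have nonnegative covariance. Changing signs, we see that the same holds for two nonincreasing functions. The condition of pairwise stochastic increase reads as follows.

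\textsf{(SI)} For all $k\neq l$ and $x\in\mathbb{R}$, the function $y\mapsto\Prob(X_k>x\,|\,X_l=y)$ has a nondecreasing version.

The empirical process of $\mathsf{X}$ is
$$G_n(x)=\frac1{\sqrt n}\sum_{k=1}^n\bigl(\I\{X_k\leqslant x\}-\Prob(X_k\leqslant x)\bigr).$$

\textbf{Theorem 1}. \emph{Let $\mathsf{X}$ be a strictly stationary associated sequence that satisfies \textup{\textsf{(SI)}}, with $X_0$ uniform on $[0,1]$. Let $C>0$ and $\alpha>2$ be such that
\begin{equation}
\cov(X_0,X_k)\leqslant Ck^{-\alpha},\qquad k\in\mathbb{N}. \label{decay}
\end{equation}
Then $G_n$ converges weakly in $D([0,1])$ to a continuous centered Gaussian process $G$ with
\begin{equation}
\cov(G(x),G(y))=\sum_{k\in\mathbb{Z}}\cov(\I\{X_0\leqslant x\},\I\{X_k\leqslant y\}). \label{limit}
\end{equation}}

This contains \cite[Theorem 1]{D2015a}. We do not claim that the exponent $2$ is optimal. The extension to continuous marginals given in \cite{D2015a} carries over as well. In it, $D([-\infty,\infty])$ is identified with $D([0,1])$ through an increasing homeomorphism of the two intervals.

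\textbf{Corollary 1}. \emph{Let $\mathsf{X}$ be a strictly stationary associated sequence that satisfies \textup{\textsf{(SI)}} and has a continuous marginal distribution function $F$. If $\cov(F(X_0),F(X_k))=\mathcal{O}(k^{-\alpha})$ with $\alpha>2$, then $G_n$ converges weakly in $D([-\infty,\infty])$ to a centered Gaussian process with covariance $(\ref{limit})$.}

\textbf{Proof}. Association and \textsf{(SI)} pass to the uniform variables $F(X_k)$, so Theorem 1 applies to their empirical process $\widetilde G_n$. Almost surely $G_n=\widetilde G_n\circ F$, and the map $f\mapsto f\circ F$ is continuous at every continuous $f$. $\square$

From now on the assumptions of Theorem 1 are in force. Condition \textsf{(SI)} is needed only for the bound
\begin{equation}
0\leqslant H_k(x,y):=\cov(\I\{X_0\leqslant x\},\I\{X_k\leqslant y\})\leqslant 4C|k|^{-\alpha},\qquad x,y\in[0,1],\quad k\neq0. \label{ind}
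\end{equation}
To see it, note that $H_k\geqslant0$ by association. By \textsf{(SI)}, the function $H_k(x,y)=\int_0^y\Prob(X_0\leqslant x\,|\,X_k=v)\,dv-xy$ is concave in $y$, and likewise in $x$. A nonnegative concave function on $[0,1]$ is at most twice its integral. Hence $H_k(x,y)\leqslant4\int_0^1\!\int_0^1H_k=4\,\cov(X_0,X_k)$, and (\ref{decay}) applies.

We shall work with step functions
\begin{equation}
g(x)=\sum_{j=1}^r a_j\I\{x\leqslant t_j\},\qquad t_j\in[0,1],\qquad\sum_{j=1}^r|a_j|\leqslant2. \label{step}
\end{equation}
For these, $|g(X_k)-\E g(X_k)|\leqslant2$, and (\ref{ind}) gives
\begin{equation}
|\cov(g(X_j),g(X_k))|\leqslant16C|j-k|^{-\alpha},\qquad j\neq k. \label{covg}
\end{equation}
Given $n$ and $g$, write $S(I)=n^{-1/2}\sum_{k\in I}(g(X_k)-\E g(X_k))$. To a family of disjoint \emph{blocks} $B_1,\dots,B_N\subset\{1,\dots,n\}$ we attach
$$S=\sum_{l=1}^NS(B_l),\qquad S^*=\sum_{l=1}^N\xi_l,\qquad\theta=\frac1n\sum|j-k|^{-\alpha}.$$
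Here the $\xi_l$ are independent, $\xi_l$ has the law of $S(B_l)$, and the last sum runs over the pairs $j<k$ that belong to two different blocks of the family.

\textbf{Lemma 1} (Newman). \emph{For all $\lambda\in\mathbb{R}$ we have $|\E e^{i\lambda S}-\E e^{i\lambda S^*}|\leqslant64C\lambda^2\theta$.}

\textbf{Proof}. Define $\bar g$ and $\bar S(I)$ by replacing each $a_j$ with $|a_j|$. Let $I,J$ be disjoint, and let $U$ and $V$ be $1$-Lipschitz real functions of $S(I)$ and $S(J)$, respectively. Since $|g(x)-g(y)|\leqslant\bar g(x)-\bar g(y)$ for $x\leqslant y$, the variables $\bar S(I)\pm U$ and $\bar S(J)\pm V$ are nonincreasing functions of the $X_k$. By association,
$$0\leqslant\cov(\bar S(I)+U,\bar S(J)\pm V)+\cov(\bar S(I)-U,\bar S(J)\mp V)=2\,\cov(\bar S(I),\bar S(J))\pm2\,\cov(U,V).$$
Thus $|\cov(U,V)|\leqslant\cov(\bar S(I),\bar S(J))$. Taking sines and cosines and using (\ref{covg}) for $\bar g$, we get
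$$\bigl|\E e^{i\lambda S(I\cup J)}-\E e^{i\lambda S(I)}\,\E e^{i\lambda S(J)}\bigr|\leqslant4\lambda^2\cdot\frac{16C}{n}\sum_{j\in I,\,k\in J}|j-k|^{-\alpha}.$$
Apply this with $I=B_1\cup\dots\cup B_{l-1}$ and $J=B_l$ for $l=2,\dots,N$, and add the errors. $\square$

Put $\beta=2-2/\alpha$, so that $\beta>1$, and fix an integer $q\geqslant\beta/(\beta-1)$. We write $\wedge$ for the minimum and $\vee$ for the maximum. The sign $\lesssim$ means inequality up to a factor depending only on $C$ and $\alpha$.

\textbf{Lemma 2}. \emph{If $n^{-1/2}\leqslant h\leqslant1$, $s,t\in[0,1]$ and $0<t-s\leqslant h$, then
$$\E\bigl(|G_n(t)-G_n(s)|\wedge1\bigr)^{2q}\lesssim h^\beta.$$}

\textbf{Proof}. Take $g(x)=\I\{x\leqslant t\}-\I\{x\leqslant s\}$ and $m=\lceil h^{-2/\alpha}\rceil$. Then
\begin{equation}
mh\leqslant2h^{\beta-1},\qquad\sum_{k>m}k^{-\alpha}\leqslant m^{1-\alpha}\leqslant h^\beta. \label{m}
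\end{equation}
Cut $\{1,\dots,n\}$ into consecutive blocks of length $m$, the last one possibly shorter. The odd-numbered blocks form one family and the even-numbered blocks another, and their two sums $S$ add up to $G_n(t)-G_n(s)$. It is therefore enough to bound $\E(|S|\wedge1)^{2q}$ for each family. Within a family, different blocks are more than $m$ apart, so $\theta\leqslant h^\beta$ by (\ref{m}).

Consider first the independent sum $S^*$. We have $|\cov(g(X_0),g(X_k))|\leqslant\var\,g(X_0)\leqslant h$ for all $k$. Together with (\ref{covg}) and (\ref{m}), this gives
$$\var\,S^*\leqslant\sum_{k\in\mathbb{Z}}|\cov(g(X_0),g(X_k))|\leqslant(2m+1)h+32Ch^\beta\lesssim h^{\beta-1}.$$
Also $|\xi_l|\leqslant2m/\sqrt n\leqslant2mh\leqslant4h^{\beta-1}$. So there is a positive number $b\lesssim h^{(\beta-1)/2}$ with $|\xi_l|\leqslant b$ for all $l$ and $\var\,S^*\leqslant b^2$. Since $e^x\leqslant1+x+x^2$ on $[-1,1]$, we obtain $\E e^{\pm S^*/b}\leqslant\prod_l(1+\E\xi_l^2/b^2)\leqslant e$. Consequently
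\begin{equation}
\E(S^*)^{2q}\leqslant(2q)!\,b^{2q}\,\E\cosh(S^*/b)\lesssim h^{q(\beta-1)}\leqslant h^\beta. \label{indep}
\end{equation}

To pass from $S^*$ to $S$, use the function
$$\psi(x)=\bigl(1-e^{-x^2}\bigr)^q=\sum_{j=0}^q(-1)^j\binom qj\,\E e^{i\sqrt{2j}\,Zx},$$
where $Z$ is standard normal. Lemma 1 with $\lambda=\sqrt{2j}\,Z$, averaged over $Z$, gives $|\E\psi(S)-\E\psi(S^*)|\lesssim\theta$. Moreover, $2^{-q}(|x|\wedge1)^{2q}\leqslant\psi(x)\leqslant x^{2q}$. Hence, by (\ref{indep}),
$$\E(|S|\wedge1)^{2q}\lesssim\E\psi(S)\lesssim\E(S^*)^{2q}+\theta\lesssim h^\beta.\qquad\square$$

\textbf{Proof of Theorem 1}. Let $w_n(\delta)=\sup\{|G_n(t)-G_n(s)|:\ s,t\in[0,1],\ |t-s|\leqslant\delta\}$. By \cite[Theorems 15.1 and 15.5]{B1968}, random elements of $D([0,1])$ converge weakly to a continuous process if their finite-dimensional distributions converge and their moduli of continuity satisfy
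\begin{equation}
\lim_{d\to\infty}\limsup_{n\to\infty}\E\bigl(w_n(2^{-d})\wedge1\bigr)=0. \label{tight}
\end{equation}

\emph{Finite-dimensional distributions.} Fix $g$ as in (\ref{step}) and take the family of all consecutive blocks of length $m=\lceil n^{1/4}\rceil$, the last one possibly shorter. Then $S=\sum_ja_jG_n(t_j)$. There are at most $n/m$ cuts between blocks, and each separates at most $k$ pairs at distance $k$. Thus $\theta\leqslant m^{-1}\sum_{k\geqslant1}k^{1-\alpha}\to0$. By (\ref{covg}),
$$\var\,S\to\sigma^2:=\sum_{k\in\mathbb{Z}}\cov(g(X_0),g(X_k)),\qquad|\var\,S-\var\,S^*|\leqslant32C\theta\to0.$$
As $|\xi_l|\leqslant2m/\sqrt n\to0$, Lindeberg's theorem (or Chebyshev's inequality, if $\sigma=0$) shows that $S^*$ converges in law to $N(0,\sigma^2)$. By Lemma 1, so does $S$. The Cram\'er--Wold device now gives centered Gaussian limits with covariance (\ref{limit}).

\emph{Proof of $(\ref{tight})$.} Fix $\varepsilon\in(0,1)$, let $L$ be the least integer with $2^{-L}\sqrt n\leqslant\varepsilon$, and put
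$$M_k=\max_{1\leqslant j\leqslant2^k}\bigl|G_n(j2^{-k})-G_n((j-1)2^{-k})\bigr|.$$
For $0\leqslant k\leqslant L$, Lemma 2 applies to these $2^k$ increments with $h=2^{-k}\vee n^{-1/2}\leqslant2^{1-k}/\varepsilon$. Bounding the maximum of their truncated $2q$-th powers by the sum and using Jensen's inequality, we get
\begin{equation}
\E(M_k\wedge1)\leqslant K_\varepsilon\,2^{-k(\beta-1)/(2q)}, \label{max}
\end{equation}
where $K_\varepsilon$ does not depend on $n$ or $k$.

Write $[t]_k=2^{-k}\lfloor2^kt\rfloor$. Since $G_n(t)+t\sqrt n$ is nondecreasing on $[0,1]$, we have $|G_n(t)-G_n([t]_L)|\leqslant M_L+\varepsilon$. Next, $|G_n([t]_k)-G_n([t]_{k-1})|\leqslant M_k$. Finally, $|G_n([t]_d)-G_n([s]_d)|\leqslant M_d$ whenever $|t-s|\leqslant2^{-d}$. Hence, for $n$ so large that $L\geqslant d$,
$$w_n(2^{-d})\leqslant2\varepsilon+4\sum_{k=d}^LM_k.$$
The function $x\wedge1$ is subadditive on $[0,\infty)$, so (\ref{max}) yields
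$$\limsup_{n\to\infty}\E\bigl(w_n(2^{-d})\wedge1\bigr)\leqslant2\varepsilon+4K_\varepsilon\sum_{k\geqslant d}2^{-k(\beta-1)/(2q)}.$$
Letting $d\to\infty$ and then $\varepsilon\to0$ proves (\ref{tight}). $\square$

\renewcommand{\refname}{\normalsize\textbf{References}}
\end{document}
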